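# Periodic learning curves of simplified random forests for classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified random forests of Gao, Xu and Zhou halve a longest side of each cell until the cell is pure or a budget of leaves is spent. With a suitable budget they are nearly minimax optimal. We ask what they learn when, as in Breiman's algorithm, only the purity rule stops the trees. We prove that, for every distribution with a density on $[0,1)^d$, the excess error is asymptotically periodic in $\log_2 n$ with period $d$. Its average over a period is of order $1/d$ for large forests, with no smoothness assumption and for any number of classes, while a single tree keeps a constant excess error. For uniform instances with homogeneous label noise, we determine the shape of a period in high dimension. The excess error returns infinitely often to a level independent of $d$, and between these returns it falls to $2^{-d+\Theta(\sqrt{d\ln d})}$. On all but a vanishing fraction of each period, doubling the training data asymptotically doubles the excess error.

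**Keywords:** Classification; Random forests; Learning curve; Interpolation; Overfitting

## 1. Introduction

Random forests [5] classify by a vote among randomized trees, and in their original form every tree is grown until its leaves are pure. Most guarantees concern trees that are stopped much earlier, from the consistency theorems for classification [4] to the convergence rates for regression [3,12].

Gao, Xu and Zhou [11, Algorithm 1] introduced a simplified variant that keeps Breiman's stopping rule. It halves a randomly chosen longest side of a cell, leaves a cell alone once its labels agree, and stops when the tree has $k$ leaves. For a suitable $k=o(n)$, they obtained the rate $O((\ln n/n)^{1/(d+2)})$ under a Lipschitz assumption. They interpreted the purity rule as a pre-pruning step that guards against overfitting. Their results that do not use the budget assume that boundedly many leaves make the tree pure, which excludes label noise.

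This leaves a natural question: *what does the forest learn from noisy labels when the purity rule acts alone?* One might expect convergence either to the Bayes error or to a larger limit, as for the nearest neighbor rule. We show that in general neither happens. Our contributions are as follows.

- We derive the asymptotic learning curve for every distribution with a density. It repeats whenever the sample size $n$ is multiplied by $2^d$.
- Let $\Gamma_{\mathcal D}$ be the limiting excess error of the nearest neighbor rule. A single tree has asymptotic excess error at least $\Gamma_{\mathcal D}/2$. For $m$ trees, the average excess error over a period lies between $\Gamma_{\mathcal D}/(3d)$ and $O(1/d+1/\sqrt m)$, with an absolute constant. Hence it is the vote, and not the purity rule alone, that removes most of the noise.
- For uniform instances with homogeneous label noise, we find the exact exponent of the curve across a period as $d\to\infty$, and its exact asymptotics on the rising part. The peaks are at least $\Gamma_{\mathcal D}/e$ and the troughs are $2^{-d+\Theta(\sqrt{d\ln d})}$. For a set of sample sizes whose logarithmic density tends to one, twice as much data gives asymptotically twice the excess error.

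### 1.1. Related work

Deep forests are known to be inconsistent in several settings [4,19], most recently for CART forests with one covariate and a fixed node size [7]. These results bound the error from below and do not describe the learning curve. In the other direction, Arnould et al. [1] proved that interpolating median forests are consistent for regression. Their cells can have unbounded aspect ratios, which the longest-side rule forbids. Wyner et al. [20] argued informally that interpolating forests confine each noisy label to a small spike. Theorems 4 and 5 quantify this picture for the forests of [11].

The closest quantitative result is due to Belkin et al. [2]. For simplicial interpolation with uniform instances and smooth binary conditional probabilities, they bounded the limiting excess error by $O(d^{-1/2})$, and by $e^{-\Omega(d)}$ under a hard margin. For our classifier we obtain the exact order $1/d$ without smoothness or margin. This holds on average over $n$, and we show that it fails for the limit superior.

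More data can hurt in linear regression [17] and in empirical risk minimization [15], and kernel interpolants show multiple descents when the dimension grows with $n$ [14]. For forests, double descent has been debated as a function of model size [6]. Here the distribution and the algorithm are fixed, and the oscillation never dies out. The forest therefore falls outside the classification of interpolating rules by their limiting risk [16].

Small log-periodic fluctuations are classical for digital trees [13] and for maxima of geometric variables [9], and our formula for one tree is of that type. The large oscillation of period $d$ is created by voting. Our proofs use local Poisson approximation as in [18], the overlap of two random cells as in [3,12], and a truncation in the style of Fuk and Nagaev [10].

Section 2 introduces a local model of the forest. Section 3 treats general distributions, and Section 4 treats homogeneous label noise. Section 5 contains the proofs, and Section 6 concludes.

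## 2. A local model of the simplified random forests

Let $\mathcal X=[0,1)^d$ and $\mathcal Y=[\tau]=\{1,\dots,\tau\}$. The training data are $n$ i.i.d. examples from a distribution $\mathcal D$ whose marginal on $\mathcal X$ has a density $g$. The vector $\eta(x)$ of conditional probabilities $\eta_j(x)=\Pr[y=j\mid x]$ is only assumed measurable. For a probability vector $\rho$, put
$$\rho^*=\max_j\rho_j,\qquad \Gamma(\rho)=\sum_j\rho_j(\rho^*-\rho_j),\qquad \Gamma_{\mathcal D}=E_x[\Gamma(\eta(x))].$$
The number $\Gamma_{\mathcal D}$ is the limiting excess error of the nearest neighbor rule [8].

A tree is grown by Algorithm 1 of [11]. Cells are processed in breadth-first order, starting from $\mathcal X$, until there are $k$ leaves or no cell remains.

- A cell is *pure* if it is empty or all its training labels agree. A pure cell is not split.
- Any other cell is split at the midpoint of one of its longest sides, chosen uniformly at random.

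Each leaf predicts its most frequent label, and the forest $f_m$ takes the plurality vote of $m$ independent trees. We break all ties uniformly and independently, so an empty leaf gets a random label. We allow $m=\infty$, which means the label that a random tree is most likely to predict.

**Throughout, $k=k_n$ satisfies $k_n/n\to\infty$.** This includes $k=\infty$, where there is no budget. With $R_{\mathcal D}$ the classification error and $R^*_{\mathcal D}$ the Bayes error, we study
$$\mathcal E_{n,m}=E[R_{\mathcal D}(f_m)]-R^*_{\mathcal D}=E\big[\eta(x)^*-\eta_{f_m(x)}(x)\big].$$

Fix an instance $x$ outside the training data. Let $C_0\supset C_1\supset\cdots$ be the cells that would contain $x$ if splitting went on forever. Each coordinate is split once in every round of $d$ steps, and the orders in different rounds are independent uniform permutations.

**Lemma 1.** *Let $k=\infty$, and let $C_T$ be the last cell that contains a training example. If $C_T$ is pure, the tree predicts its label at $x$. Otherwise $x$ lies in an empty leaf.*

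**Proof.** If $C_T$ is pure, the first pure cell on the path contains $C_T$ and so has the same label. Otherwise $C_0,\dots,C_T$ are all split, and $C_{T+1}$ is empty. □

This suggests the following *local model*, with parameters $s\in\mathbb R$ and $\rho$. The data form a Poisson process $\mathcal P$ of intensity $2^s$ on $[0,\infty)^d$, with i.i.d. labels drawn from $\rho$. A tree is a sequence $\pi=(\pi_\ell)_{\ell\in\mathbb Z}$ of independent uniform permutations of $[d]$. For $t=\ell d+i$ with $0\le i<d$, define
$$B_t^\pi=\prod_{a=1}^d[0,h_a),\qquad h_a=\begin{cases}2^{-\ell-1}&\text{if }a\in\{\pi_\ell(1),\dots,\pi_\ell(i)\},\\ 2^{-\ell}&\text{otherwise.}\end{cases}$$
This box has volume $2^{-t}$. The cube $Q_\ell=B^\pi_{\ell d}=[0,2^{-\ell})^d$ is the same for all trees.

Let $T(\pi)$ be the largest $t$ for which $B^\pi_t$ contains a point. Put $v(\pi)=j$ if all points of that box have label $j$, and $v(\pi)=0$ if their labels differ. The tree votes for $v(\pi)$, or for a uniformly random label if $v(\pi)=0$. With $\hat y$ the plurality vote of $m$ independent trees, we define the *profile*
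$$\Phi_{d,m}(s,\rho)=E[\rho^*-\rho_{\hat y}].$$

Scaling space by a factor of two shows that $\Phi_{d,m}(s+d,\rho)=\Phi_{d,m}(s,\rho)$. If $Q_\ell$ contains a point, then no vote depends on the points outside $Q_\ell$. Processes with close parameters can be coupled to agree on a large cube with high probability, so $\Phi_{d,m}$ is continuous.

We call $W_j=\Pr_\pi[v(\pi)=j]$ the *share* of label $j$. It is a function of $\mathcal P$.

**Lemma 2.** *We have $E[W_j]=\psi_s(\rho_j)$, where*
$$\psi_s(p)=\sum_{t\in\mathbb Z}e^{-\lambda_t}\big(e^{p\lambda_t/2}-1\big),\qquad\lambda_t=2^{s-t}.$$
*The function $\psi$ is continuous on $\mathbb R\times[0,1]$, has period one in $s$, and satisfies $\psi_s(p)-\psi_s(p')\ge(p-p')/2$ for $p\ge p'$.*

The proof is given in Section 5.1.

## 3. Learning curves for general distributions

The profile determines the asymptotic learning curve, as we prove in Section 5.2.

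**Theorem 1.** *For every distribution $\mathcal D$ with a marginal density $g$, we have, as $n\to\infty$ and uniformly in $m$,*
$$\mathcal E_{n,m}=E_x\Big[\Phi_{d,m}\big(\log_2 n+\log_2 g(x),\ \eta(x)\big)\Big]+o(1).$$

The main term has period $d$ in $\log_2n$. To locate its peaks, let $\|s\|$ denote the distance from $s$ to the nearest multiple of $d$.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for all $d,m,\tau,s,\rho$ and every $\lambda=2^{s-\ell d}$ with $\ell\in\mathbb Z$,*
$$\lambda e^{-\lambda}\,\Gamma(\rho)\le\Phi_{d,m}(s,\rho)\le c_0\big(e^{-\|s\|/10}+m^{-1/2}\big).$$

When $\|s\|$ is small, the trees run out of data near a depth at which they all share the same cube, so they repeat the same noisy label. At other depths their boxes barely overlap, and their votes are almost independent. The proof is given in Section 5.3, and the following consequences are derived in Section 5.4.

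**Theorem 3.** *Let $\mathcal D$ have a marginal density.*

*(i) A single tree satisfies $\liminf_n\mathcal E_{n,1}\ge\Gamma_{\mathcal D}/2$.*

*(ii) For every $m$, the following limit exists and satisfies*
$$\frac{\Gamma_{\mathcal D}}{3d}\le\lim_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{\mathcal E_{n,m}}n\le c_0\Big(\frac{20}d+\frac1{\sqrt m}\Big).$$

*(iii) If the marginal is uniform, then for every $m$,*
$$\limsup_n\mathcal E_{n,m}\ge\Gamma_{\mathcal D}/e\qquad\text{and}\qquad\liminf_n\mathcal E_{n,m}\le c_0\big(e^{-d/20}+m^{-1/2}\big).$$

No constant here depends on the number of classes. By (ii), the forest is inconsistent whenever the nearest neighbor rule is, but its average excess error is only of order $1/d$ once $m\ge d^2$. By (iii), for uniform instances the error has no limit once $d$ and $m$ are large enough in terms of $\Gamma_{\mathcal D}>0$.

## 4. Learning curves under homogeneous label noise

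In this section we fix $\tau$ and a probability vector with $\rho_1>\rho_2\ge\cdots\ge\rho_\tau>0$. We let $d\to\infty$, with a number of trees $m=m_d$ satisfying $m_d/d\to\infty$, and we write $\Phi(s)=\Phi_{d,m}(s,\rho)$.

We say that $\mathcal D$ has *homogeneous noise* $\rho$ if its marginal is uniform and $\eta(x)$ is a permutation of $\rho$ for every $x$. An example is any measurable target whose labels are flipped symmetrically at a constant rate. For such distributions, Theorem 1 gives
$$\mathcal E_{n,m}=\Phi(\log_2n)+o(1)\qquad(n\to\infty,\ d\text{ fixed}).\tag{1}$$
Thus the results below take the limit in $n$ first and the limit in $d$ second.

**Theorem 4.** *Let $I=(\sqrt{\rho_1}-\sqrt{\rho_2})^2$. If $s=s_d$ satisfies $s\to\infty$ and $d-s\to\infty$, then*
$$-\ln\Phi(s)=(1+o(1))\min\big\{I\,2^s,\ (d-s)\ln2\big\}.$$

The first term is the exponent of a plurality vote over all examples in the cube $Q_0$. The second is the exponent of finding one mislabeled example in the next cube $Q_1$. On a logarithmic scale the learning curve is therefore a sawtooth. It drops during about $\log_2d$ doublings of the sample size and climbs during almost all the others. The proof is given in Sections 5.5 and 5.6.

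On the rising part we can identify the error itself, as shown in Section 5.7.

**Theorem 5.** *Fix $\alpha\in(0,1)$ and $\sigma\in\mathbb R$, and let $s=\lfloor\alpha d\rfloor+\sigma$. For $j\ge2$, put*
$$\mu_j=\psi_\sigma(\rho_1)-\psi_\sigma(\rho_j),\qquad\kappa_j=\frac{\ln(1+1/\mu_j)}{-\ln(1-\alpha)}.$$
*If no $\kappa_j$ is an integer, then*
$$\Phi(s)=(1+o(1))\,2^{s-d}\sum_{j=2}^\tau\rho_j(\rho_1-\rho_j)\binom d{\lfloor\kappa_j\rfloor}.$$

For example, with two classes, a flip rate of $0.1$ and $\alpha\ge3/4$, Lemma 2 gives $\kappa_2<1$, and so $\Phi(s)=(0.08+o(1))2^{s-d}$. In general, replacing $\sigma$ by $\sigma+1$ leaves every $\kappa_j$ unchanged and doubles the main term.

We now state the consequences for the learning curve, which are proved in Section 5.8. The lower logarithmic density of a set $A\subseteq\mathbb N$ is $\liminf_N(\ln N)^{-1}\sum_{n\in A,\,n\le N}1/n$.

**Theorem 6.** *For each $d$, let $\mathcal D$ be any distribution with homogeneous noise $\rho$. As $d\to\infty$, the following hold.*

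*(i) $\liminf_n\mathcal E_{n,m}=2^{-d+\Theta(\sqrt{d\ln d})}$, whereas $\limsup_n\mathcal E_{n,m}\ge\Gamma(\rho)/e$.*

*(ii) For every $\epsilon>0$, the lower logarithmic density of*
$$\big\{n:\ |\mathcal E_{2n,m}/\mathcal E_{n,m}-2|<\epsilon\big\}$$
*tends to one.*

## 5. Proofs

We first record a bound on the overlap of two trees.

**Lemma 3.** *Let $S,S'$ be independent uniform $t$-element subsets of $[d]$. Then*
$$E\,2^{|S\cap S'|}\le(1+t/d)^t\le2^te^{-\min\{t,d-t\}/4}.$$

**Proof.** Given $S$, the expectation equals $\sum_{U\subseteq S}\Pr[U\subseteq S']\le\sum_{U\subseteq S}(t/d)^{|U|}=(1+t/d)^t$. For the second inequality, use $1+t/d=2(1-(d-t)/(2d))$ and $t(d-t)/d\ge\min\{t,d-t\}/2$. □

### 5.1. Proof of Lemma 2

Fix $\pi$. We have $T(\pi)=t$ and $v(\pi)=j$ exactly when $B^\pi_{t+1}$ is empty and $B^\pi_t\setminus B^\pi_{t+1}$ is nonempty with all labels equal to $j$. The two regions are disjoint, and each has mean count $\lambda_t/2$. The probability is therefore $e^{-\lambda_t}(e^{\rho_j\lambda_t/2}-1)$.

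The terms of the series are at most $\lambda_te^{-\lambda_t/2}/2$, which gives continuity. Shifting $t$ gives periodicity. Finally,
$$\frac{\partial\psi_s}{\partial p}\ge\frac12\sum_t\lambda_te^{-\lambda_t}\ge\frac12\sum_t\int_{\lambda_t}^{2\lambda_t}e^{-y}\,dy=\frac12.\qquad□$$

### 5.2. Proof of Theorem 1

Let $A_\ell$ be the dyadic cube of side $2^{-\ell}$ containing $x$. By the Lebesgue differentiation theorem, almost every $x$ under the marginal satisfies $0<g(x)<\infty$ and
$$\epsilon_\ell:=2^{\ell d}\sum_j\int_{A_\ell}|g(z)\eta_j(z)-g(x)\eta_j(x)|\,dz\to0.$$
Fix such an $x$. By dominated convergence, it suffices to compare the expected excess error at $x$ with the profile, uniformly in $m$.

We first remove the budget. A tree with $k$ leaves has depth at least $\log_2k$, so breadth-first growth processes every cell of depth less than $\log_2k-1$. Let $\ell'$ be the largest integer with $\ell'd<\log_2k-1$. The cube $A_{\ell'}$ contains a training example with probability $O(n/k)=o(1)$. When it is empty, the budget changes no tree's prediction at $x$. We may therefore assume $k=\infty$.

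Fix $\Lambda>1$, and choose $\ell=\ell(n)\to\infty$ with $\Lambda\le ng(x)2^{-\ell d}<2^d\Lambda$. The marginal mass $p$ of $A_\ell$ is $O(1/n)$. By the Poisson approximation of the binomial law, the labeled sample in $A_\ell$ is within total variation distance $np^2=o(1)$ of a Poisson process with intensities $ng(z)\eta_j(z)$. That process is within distance $n2^{-\ell d}\epsilon_\ell=o(1)$ of the one with constant intensities $ng(x)\eta_j(x)$.

Adding the binary digits of $x$ modulo two, in each coordinate, preserves Lebesgue measure. Up to null sets, it maps $A_\ell$ onto $Q_\ell$, and $C_t$ onto $B_t^\pi$ for all $t\ge\ell d$. Consider the local model with $2^s=ng(x)$ and $\rho=\eta(x)$. By Lemma 1, its prediction can be coupled with $f_m(x)$ so that they agree whenever the two samples agree on the cube and are nonempty there. This fails with probability at most $e^{-\Lambda}+o(1)$, whatever $m$ is. Let $n\to\infty$ and then $\Lambda\to\infty$. □

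### 5.3. Proof of Theorem 2

With probability $\lambda e^{-\lambda}$, the cube $Q_\ell$ contains exactly one point. All trees then vote for its label, which has law $\rho$. This proves the lower bound.

For the upper bound, let $V\in[0,1]^\tau$ be the vector of vote fractions, and assume $\rho_1=\rho^*$. Random labels contribute equally to all $E V_j$. Since $V_{\hat y}\ge V_1$, Lemma 2 gives
$$(\rho_1-\rho_{\hat y})/2\le(EV)_1-(EV)_{\hat y}\le\sqrt2\,\|V-EV\|_2.\tag{2}$$
Conditioning on $\mathcal P$ yields
$$E\|V-EV\|_2^2\le1/m+p_1-p_2.\tag{3}$$
Here $p_1$ is the probability that two independent trees cast the same vote on the same process, and $p_2$ is that probability on independent processes.

We may assume $s\in[0,d]$ and $\|s\|\ge1$. Put $t=\lfloor s-\log_2(1+\|s\|)\rfloor\ge0$. For two trees $\pi,\pi'$, let $B=B_t^\pi$ and $B'=B_t^{\pi'}$. Let $\mathcal P_1$ equal $\mathcal P$ on $B$, let $\mathcal P_2$ equal $\mathcal P$ on $B'\setminus B$, and complete each by a fresh independent process elsewhere. Given the trees, $\mathcal P_1$ and $\mathcal P_2$ are independent copies of $\mathcal P$.

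Use the same random labels in both experiments. The votes of $\pi$ on $\mathcal P_1$ and of $\pi'$ on $\mathcal P_2$ equal their votes on $\mathcal P$, unless $B$ or $B'$ has no point of $\mathcal P$, or $B\cap B'$ has a point of $\mathcal P$ or $\mathcal P_2$. The volume of $B\cap B'$ is $4^{-t}2^{|S\cap S'|}$, where $S,S'$ are the sets of halved coordinates. By Lemma 3,
$$p_1-p_2\le2\exp(-2^{s-t})+2\cdot2^{s-t}e^{-\min\{t,d-t\}/4}.$$
We have $1+\|s\|\le2^{s-t}\le2(1+\|s\|)$ and $\min\{t,d-t\}\ge\|s\|-\log_2(1+\|s\|)-1$. Hence $p_1-p_2=O(e^{-\|s\|/5})$ with an absolute constant. Combining this with Eqns. (2) and (3) finishes the proof. □

### 5.4. Proof of Theorem 3

By Lemma 2, one tree votes for $j$ with probability at least $\psi_s(\rho_j)\ge\rho_j/2$. Thus $\Phi_{d,1}(s,\rho)\ge\Gamma(\rho)/2$, and (i) follows from Theorem 1.

For any continuous $F$ of period $d$, comparison with an integral gives
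$$\frac1{\ln N}\sum_{n\le N}\frac{F(\log_2n)}n\to\frac1d\int_0^dF(s)\,ds.\tag{4}$$
By Theorem 1 and dominated convergence, the limit in (ii) equals $E_x[d^{-1}\int_{-d/2}^{d/2}\Phi_{d,m}(s,\eta(x))\,ds]$. Both bounds follow from Theorem 2, because
$$\int_{-1/2}^{1/2}2^se^{-2^s}ds=\frac{e^{-1/\sqrt2}-e^{-\sqrt2}}{\ln2}>\frac13\qquad\text{and}\qquad\int_{\mathbb R}e^{-|s|/10}ds=20.$$

For (iii), apply Theorems 1 and 2 along $n=2^{\ell d}$ and along $n=\lfloor2^{\ell d+d/2}\rfloor$. □

### 5.5. Concentration of the shares

The variance bound above is too weak for Theorems 4–6. We show that, given the label counts in $Q_0$, the shares are very unlikely to deviate unless a single point influences a constant fraction of the trees. In this subsection,
$$s\to\infty,\qquad d-s\to\infty,\qquad M=\min\{2^s,d-s\}.$$

The *code* $z\in\{0,1\}^d$ of a point in $Q_0$ lists the first binary digits of its coordinates. For $0\le t\le d$, the point lies in $B_t^\pi$ exactly when $z$ vanishes on $\pi_0(1),\dots,\pi_0(t)$, and we then write $z\in B^\pi_t$. If $z$ has $r$ ones, then
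$$\Pr_\pi[z\in B_t^\pi]=w_t(r):=\binom{d-t}r\Big/\binom dr\le(1-r/d)^t.\tag{5}$$

Fix an integer $K\ge1$, and put $t_0=\lfloor s\rfloor-K$ and $t_1=\lfloor s\rfloor+K$. Given $\beta\in(0,1)$, call a code, or a point with that code, *heavy* if $w_{t_0}(r)>\beta$. Let $H$ be the number of heavy codes.

By Eqn. (5), a heavy code has $r\le r_0:=(d/t_0)\ln(1/\beta)$ and $\binom dr\le\beta^{-1}\binom{d-t_0}r$. Moreover,
$$\frac{r_0}{d-t_0}=\Big(\frac1{t_0}+\frac1{d-t_0}\Big)\ln\frac1\beta\to0.$$
Summing over $r\le r_0$, and also using $H\le(d+1)^{r_0}$, we obtain for fixed $K$ and $\beta$
$$\ln H=o(d-s)\qquad\text{and}\qquad\ln H=O(d\ln d/s).\tag{6}$$

**Lemma 4.** *Fix $K$, $L>1$ and $\delta\in(0,1)$, and set $\beta=\delta/48$. The following holds for all large $d$. Let $z_1,\dots,z_N$ be independent uniform codes with $N\le L2^s$. Let $F=E_\pi[G]$, where $G\in[0,1]$ is any function of $\pi$ and of the indicators $\mathbb I[z_i\in B_t^\pi]$ for $i\le N$ and $t_0\le t\le t_1$. Then*
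$$\Pr\big[|F-EF|>\delta\text{ and no }z_i\text{ is heavy}\big]\le e^{-2M}.$$

**Proof.** Write $w=w_{t_0}$, viewed also as a function of the code. Put $u=d-t_0$, $q=\min\{t_0,u\}$ and $\theta=3M/\delta$. Then $\theta=O(u)$, $\theta=O(2^{t_0})$ and $\theta\beta\le u/16$. Fix a constant $b\ge1$ with $b\ge e^2\theta2^{-t_0}$. We distinguish the *shallow* case $t_0\le u^{1/3}$ from the *deep* case $t_0>u^{1/3}$, in which $q\ge u^{1/3}$.

*Step 1: the increments.* Let $\Delta_i=E[F\mid z_1,\dots,z_i]-E[F\mid z_1,\dots,z_{i-1}]$, and condition on $z_1,\dots,z_{i-1}$. For fixed $\pi$, average $G$ over the later codes. Since the boxes are nested, the result has the form
$$h(\pi)+\sum_{t=t_0}^{t_1}h_t(\pi)\,\mathbb I[z_i\in B^\pi_t].$$
Here $|h_t|\le1$, and the sum has absolute value at most $\mathbb I[z_i\in B^\pi_{t_0}]$. Averaging over $\pi$ and centering gives
$$|\Delta_i|\le w(z_i)+2^{-t_0}.$$
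The covariance of $\mathbb I[z_i\in B_t^\pi]$ and $\mathbb I[z_i\in B_t^{\pi'}]$ is $4^{-t}(2^{|S\cap S'|}-1)\ge0$, where $S,S'$ are the sets of halved coordinates. By Lemma 3,
$$E\Delta_i^2\le(2K+1)^2\max_{t_0\le t\le t_1}4^{-t}\big((1+t/d)^t-1\big).$$
In the shallow case $t_1^2/d\to0$, so this is $o(4^{-t_0})$. In the deep case it is $O(2^{-t_0}e^{-q/4})=o(2^{-t_0}/u)$. In both cases,
$$\theta^2E\Delta_i^2=o(\theta2^{-t_0}).\tag{7}$$

*Step 2: codes of intermediate weight.* We claim that
$$E\big[e^{\theta w(z_i)}\,\mathbb I[b/\theta<w(z_i)\le\beta]\big]=o(\theta2^{-t_0}).\tag{8}$$
On this event $\theta w\ge1$, and Eqn. (5) gives $2^{-d}\binom drw(r)=2^{-t_0}2^{-u}\binom ur$. Hence the left side is at most
$$\theta2^{-t_0}\,E\big[e^{\theta w(R)}\,\mathbb I[b/\theta<w(R)\le\beta]\big],\qquad R\sim\mathrm{Bin}(u,1/2).$$
We show that the last expectation tends to zero. By Hoeffding's inequality, the event $R\le u/4$ contributes at most $e^{-u/8}e^{u/16}$. For $R>u/4$, Eqn. (5) gives $w(R)\le e^{-t_0u/(4d)}\le e^{-q/8}$. In the deep case this makes $\theta w(R)=o(1)$, so the indicator vanishes.

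In the shallow case $q=t_0$. If $R\ge(1-1/t_0)u/2$, then
$$w(R)\le2^{-t_0}(1+t_0/d+1/t_0)^{t_0}\le e^22^{-t_0}\le b/\theta,$$
and the indicator vanishes again. The remaining values of $R>u/4$ have probability at most $\exp(-u/(2t_0^2))$, and for them $\theta w(R)=O(ue^{-t_0/8})=o(u/t_0^2)$. Since $u/t_0^2\to\infty$, they contribute $o(1)$. This proves Eqn. (8).

*Step 3: the exponential moment.* If $\theta w(z_i)\le b$, then $|\theta\Delta_i|\le2b$. The quadratic $1+y+e^{2b}y^2$ is positive on $\mathbb R$ and at least $e^y$ on $[-2b,2b]$. Therefore
$$e^{\pm\theta\Delta_i}\,\mathbb I[w(z_i)\le\beta]\le1\pm\theta\Delta_i+e^{2b}\theta^2\Delta_i^2+e^{b+\theta w(z_i)}\,\mathbb I[b/\theta<w(z_i)\le\beta].$$
By Eqns. (7) and (8), the conditional expectation is at most $1+o(\theta2^{-t_0})$, uniformly in $i$, $G$ and the earlier codes. Iterating over the $N=O(2^{t_0})$ codes gives
$$E\big[e^{\pm\theta(F-EF)}\,\mathbb I[\text{no }z_i\text{ is heavy}]\big]\le e^{o(M)}.$$
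By Markov's inequality, the probability in the lemma is at most $2e^{-3M+o(M)}$. □

Let $N_j$ be the number of points with label $j$ in $Q_0$, and let $N=\sum_jN_j$. The $N_j$ are independent Poisson variables with means $\rho_j2^s$. For a set $\Pi$ of trees, put $W_j^\Pi=\Pr_\pi[\pi\in\Pi,\ v(\pi)=j]$.

**Lemma 5.** *Fix $L>1$ and $\delta\in(0,1)$. There are constants $K,\beta$ such that the following holds for all large $d$. Fix any measurable set $\Pi$ of trees, and condition on any counts with $2^s/L\le N\le L2^s$. With probability at least $1-e^{-M}$, either $Q_0$ contains a heavy point or*
$$\big|W^\Pi_j-\Pr[\Pi]\,\psi_{\log_2N}(N_j/N)\big|\le\delta\qquad\text{for all }j\in[\tau].$$

**Proof.** Choose $K$ with $e^{-2^K/L}+L2^{1-K}\le\delta/5$. Define
$$F_j=\Pr_\pi[\pi\in\Pi,\ t_0\le T(\pi)<t_1,\ v(\pi)=j],\qquad F_0=\Pr_\pi\big[T(\pi)\notin[t_0,t_1)\big].$$
Given the counts, the codes are independent and uniform, and these $\tau+1$ variables have the form required by Lemma 4. We have $F_j\le W_j^\Pi\le F_j+F_0$ and
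$$EF_0\le e^{-N2^{-t_0}}+N2^{-t_1}\le\delta/5.$$
For every fixed $\pi$ and $t_0\le t<t_1$, the probability that $T(\pi)=t$ and $v(\pi)=j$ is
$$(1-2^{-t})^{N-N_j}\big[(1-2^{-t-1})^{N_j}-(1-2^{-t})^{N_j}\big]=e^{-N2^{-t}}\big(e^{N_j2^{-t-1}}-1\big)+o(1),$$
uniformly in the counts. The main term is the $t$-th term of $\psi_{\log_2N}(N_j/N)$. By their meaning in Section 5.1, the other terms of that series sum to at most $e^{-N2^{-t_0}}+N2^{-t_1}\le\delta/5$.

Apply Lemma 4 with tolerance $\delta/5$ to each of the variables. The total error is at most $4\delta/5+o(1)$, and the exceptional probability is at most $(\tau+1)e^{-2M}\le e^{-M}$. □

We will pass from shares to predictions as follows. If $W_i-W_j\ge c$ for a constant $c>0$, then Hoeffding's inequality and $m/d\to\infty$ give
$$\Pr[\hat y=j\mid\mathcal P]\le e^{-mc^2/2}=o(e^{-d}).\tag{9}$$

### 5.6. Proof of Theorem 4

*Upper bound on $\Phi$.* Fix a small $\epsilon>0$ and put $\gamma=\frac12\ln(\rho_1/\rho_2)$. For $j\ge2$, the exponential Markov inequality gives
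$$\Pr[N_1-N_j<\epsilon2^s]\le\exp\Big(2^s\big[\gamma\epsilon+\rho_1(e^{-\gamma}-1)+\rho_2(e^\gamma-1)\big]\Big)=e^{-(I-\gamma\epsilon)2^s}.$$
Since $I<1$, the Poisson tail bounds provide a constant $L$ such that each of the events $N<2^s/L$ and $N>L2^s$ has probability at most $e^{-I2^s}$.

Outside all these events, Lemma 2 gives $\psi_{\log_2N}(N_1/N)-\psi_{\log_2N}(N_j/N)\ge\epsilon/(2L)$ for all $j\ge2$. Apply Lemma 5 with $\delta=\epsilon/(8L)$ and with $\Pi$ the set of all trees, and then apply Eqn. (9). The expected number of heavy points is $2^{s-d}H$, so
$$\Phi(s)\le(\tau+1)e^{-(I-\gamma\epsilon)2^s}+e^{-M}+2^{s-d}H+o(e^{-d}).\tag{10}$$
Let $J=\min\{I2^s,(d-s)\ln2\}\le M$. By Eqn. (6), the right side is at most $\exp(-(1-\gamma\epsilon/I-o(1))J)$, and $\epsilon$ is arbitrary.

*Lower bound on $\Phi$.* Theorem 2 with $\ell=1$ gives
$$\Phi(s)\ge2^{s-d}\,\Gamma(\rho)/e\qquad(0\le s\le d).\tag{11}$$
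It remains to prove $\Phi(s)\ge e^{-(I+o(1))2^s}$. Put $a=\sqrt{\rho_1\rho_2}$, fix $\epsilon\in(0,a/2)$, and consider the event
$$N_1=\lfloor(a-\epsilon)2^s\rfloor,\qquad N_2=\lceil(a+\epsilon)2^s\rceil,\qquad\sum_{j\ge3}N_j\le2^{s+1}.$$
Since $\sum_{j=1}^2(a\ln(a/\rho_j)-a+\rho_j)=I$, Stirling's formula shows that its probability is $\exp(-(I+O(\epsilon)+o(1))2^s)$.

On this event $N=\Theta(2^s)$, and a heavy point has conditional probability $O(2^{s-d}H)=o(1)$. By Lemmas 2 and 5, $W_2-W_1$ exceeds a positive constant with conditional probability $1-o(1)$. By Eqn. (9), the forest then misses label 1 with probability $1-o(1)$, at a cost of at least $\rho_1-\rho_2$. Letting $\epsilon\to0$ finishes the proof. □

### 5.7. Proof of Theorem 5

Put $a_r=(1-\alpha)^r$. By Eqn. (5), $w_t(r)\to a_r$ for fixed $r$ whenever $t/d\to\alpha$. For $r\in\{0,1,\dots,\infty\}$ and $j\in[\tau]$, define the vector
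$$b^{r,j}_i=(1-a_r)\psi_\sigma(\rho_i)+a_r\,\mathbb I[i=j],\qquad i\in[\tau].$$
For $j\ge2$, we have $b^{r,j}_j>b^{r,j}_1$ exactly when $a_r>(1-a_r)\mu_j$, that is, when $r<\kappa_j$. So the largest entry is at $j$ if $j\ge2$ and $r<\kappa_j$, and at $1$ otherwise. Since no $\kappa_j$ is an integer and $a_r\to0$, the largest entry exceeds all others by some $c>0$ independent of $r$ and $j$.

Take $K,\beta$ from Lemma 5 with $L=2$ and $\delta=c/8$. Fix an integer $r_1>\max_j\kappa_j$ with $a_{r_1}<\beta$. Call a point of $Q_0$ *near* if its code has at most $r_1$ ones. For large $d$, every heavy point is near. The number of near points is Poisson with mean $\nu=O(2^{s-d}d^{r_1})$. Two or more occur with probability at most $\nu^2=o(2^{s-d})$.

Let $\mathcal P'$ be the process with the near points deleted. It is independent of the near points. Its law is that of $\mathcal P$ conditioned on having none, an event of probability $e^{-\nu}\to1$. The counts satisfy $|N_i-\rho_i2^s|\le2^{2s/3}$ except with probability $\exp(-\Omega(2^{s/3}))$, and $M=d-s$ for large $d$. Lemma 5 and the uniform continuity of $\psi$ therefore give, for every fixed $\Pi$,
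$$\max_i\big|W_i^\Pi(\mathcal P')-\Pr[\Pi]\,\psi_\sigma(\rho_i)\big|\le\delta+o(1)\tag{12}$$
except with probability $O(e^{-(d-s)})=o(2^{s-d})$. With Eqn. (9), this shows that the case of no near point contributes $o(2^{s-d})$ to $\Phi(s)$.

Now condition on exactly one near point, with label $j$ and a code $z$ having $r$ ones. Put $t_\pm=\lfloor s\rfloor\pm\lfloor\sqrt d\rfloor$. Call $\pi$ *regular* if $B^\pi_{t_-}$ contains a point of $\mathcal P'$ and $B^\pi_{t_+}$ does not. A fixed tree is irregular with probability at most
$$\exp(\nu-2^{s-t_-})+2^{s-t_+}=O(2^{-\sqrt d}).$$
By Markov's inequality, the irregular trees have measure at most $\delta$, except with probability $O(2^{-\sqrt d})$.

The trees fall into three groups.

- The set $\Pi=\{\pi:z\notin B^\pi_{t_-}\}$ has measure $1-a_r+o(1)$. For its regular members, $v(\pi)$ is the same on $\mathcal P$ and $\mathcal P'$.
- The set $\{\pi:z\in B^\pi_{t_+}\}$ has measure $a_r+o(1)$. Its regular members have $v(\pi)=j$.
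- The remaining trees have measure $o(1)$.

By Eqn. (12), every share is within $2\delta+o(1)$ of the corresponding entry of $b^{r,j}$. By Eqn. (9), the forest predicts the position of the largest entry, except with conditional probability $O(2^{-\sqrt d})$ in total.

The probability of exactly one near point, with label $j$ and $r$ ones, is $e^{-\nu}\rho_j2^{s-d}\binom dr$. Summing gives
$$\Phi(s)=e^{-\nu}2^{s-d}\sum_{j\ge2}\rho_j(\rho_1-\rho_j)\sum_{r<\kappa_j}\binom dr+O(\nu2^{-\sqrt d})+o(2^{s-d}).$$
Here $\nu2^{-\sqrt d}=o(2^{s-d})$, and the inner sum is $(1+o(1))\binom d{\lfloor\kappa_j\rfloor}$. □

### 5.8. Proof of Theorem 6

(i) The bound on the limit superior is Theorem 3(iii). By Eqn. (1) and continuity, the limit inferior equals $\min_{0\le s\le d}\Phi(s)$. Put $s_*=\lfloor\sqrt{d\ln d}\rfloor$. Eqns. (6) and (10) give $\Phi(s_*)\le2^{-d+O(s_*)}$. For $s\ge s_*$, Eqn. (11) gives $\Phi(s)\ge2^{-d+\Omega(s_*)}$.

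For $0\le s\le s_*$, put $t=s_*+5$ and $r=\lfloor d/(32t)\rfloor$. The number of points in $Q_0$ whose code has exactly $r$ ones is Poisson with mean $\nu=2^{s-d}\binom dr$, and $\nu\le1$ for large $d$. Condition on there being exactly one such point, and on its code and label.

For a random tree, this point lies outside $B_t^\pi$ with probability at most $rt/d\le1/32$. Another point lies in $B_t^\pi$ with probability at most $2^{s-t}\le1/32$. So each tree votes for its label with probability at least $15/16$. By Markov's inequality, a strict majority does so with probability at least $7/8$. Hence
$$\Phi(s)\ge\frac78\,\nu e^{-\nu}\,\Gamma(\rho)\ge\frac{7\Gamma(\rho)}{8e}\,2^{-d}(32t)^r=2^{-d+\Omega(\sqrt{d\ln d})}.$$

(ii) Let $\alpha,\sigma$ be independent and uniform on $(0,1)$, so that $s=\lfloor\alpha d\rfloor+\sigma$ is uniform on $(0,d)$. For each $\sigma$, only countably many $\alpha$ make some $\kappa_j$ an integer. Theorem 5, applied to $\sigma$ and $\sigma+1$, gives $\Phi(s+1)/\Phi(s)\to2$ almost surely. Thus the open periodic set
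$$U_d=\{s:|\Phi(s+1)/\Phi(s)-2|<\epsilon/2\}$$
occupies a fraction $1-o(1)$ of a period. Approximating its indicator from below by continuous functions in Eqn. (4), we see that $\{n:\log_2n\in U_d\}$ has lower logarithmic density $1-o(1)$.

For fixed $d$, the profile is bounded away from zero by Eqn. (11). By Eqn. (1), all sufficiently large $n$ in this set therefore satisfy $|\mathcal E_{2n,m}/\mathcal E_{n,m}-2|<\epsilon$. □

## 6. Conclusion

The purity rule alone does not make the simplified random forests of [11] consistent under label noise, and it need not even give them a limiting error. Voting reduces the average excess error from a constant to order $1/d$, but the gain depends periodically on $\log n$, because the longest-side rule returns all trees to a common cube every $d$ levels. Our theorems concern trees grown on the full sample, and they establish the large oscillation for large $d$. We leave open its size in small dimensions and the effect of subsampling on its shape.
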